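\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\begin{frontmatter}
\title{The Local Minority Game with Random Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Individuals who compete only with their neighbours can all be in the minority at once. Moelbert and De Los Rios observed this in the Local Minority Game with anticorrelated strategies, and argued that independent random strategies leave a residual disorder. Here we ask how much of it can be removed by any way of choosing among the strategies. For $N$ players on a large $d$-dimensional torus of even side, each with $S$ random strategies and memory $M$, we compare $-\log(1-2^{-S})$ with the entropy $h_d$ of the configurations in which everybody wins. The following statements hold with high probability. If $h_d$ is the smaller number, the long-run fraction of losers exceeds a positive constant, for every memory and every learning rule. This happens for all $S$ in one and two dimensions, and for $S=2$ in three. If $h_d$ is the larger number, as it is for $S\ge5$ in three dimensions, then for $M\ge C\log\log N$ a planner who also sets the initial histories can make everybody win for ever. In two dimensions, for long enough memory, the least possible fraction of losers is $4^{-S}$ up to powers of $S$.
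\end{abstract}
\end{frontmatter}

A population that competes for a scarce resource may waste it for two reasons. Its members may learn badly, or the rules of conduct at their disposal may be too poor to allow anything better. The minority game (MG) of Challet and Zhang~\cite{cz}, which grew out of Arthur's bar problem~\cite{arthur}, keeps these two ingredients apart. Each player receives, once and for all, a few strategies that turn the last $M$ winning choices into an action $\pm1$. A learning rule then decides which of them she follows. The stationary state of the MG has been computed by spin glass methods~\cite{cmz}. However well the players learn, fewer than half of them can win.

This ceiling disappears in the local minority game (LMG) of Moelbert and De Los Rios~\cite{lmg}, where each player wants to be in the minority of her own neighbourhood on a lattice. (For other local games, studied mainly by simulation, see \cite{other}.) When the two strategies of each player are opposite, the LMG has frozen states in which everybody wins. For independent random strategies it is argued in \cite{lmg} that some disorder survives at low temperature. By analogy with the random field Ising model, it is also suggested there that three dimensions would be needed to recover the ordering transition.

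We study the best efficiency that random strategies permit, whatever the learning rule. Three dimensions turn out to be necessary for full efficiency. They are not sufficient with two strategies, but they are with five and a long enough memory. The quantity that decides is an entropy.

The players occupy the torus $(\ZZ/L\ZZ)^d$, with $L$ even and $N=L^d$. The region $\Lambda_i$ consists of $i$ and her $2d$ nearest neighbours. Given the actions $a_j(t)=\pm1$, her winning choice and her history are
\be
w_i(t)=-\,{\rm sgn}\sum_{j\in\Lambda_i}a_j(t),\qquad
\mu_i(t)=\big(w_i(t-M),\dots,w_i(t-1)\big).
\ee
She wins if $a_i(t)=w_i(t)$, that is, if at most $d-1$ neighbours act as she does. She owns $S$ strategies $\{\pm1\}^M\to\{\pm1\}$, and all entries of all strategies are independent fair signs. A {\em word} is a string $(\mu,a)$ of $M+1$ signs. It is {\em allowed} to $i$ if one of her strategies maps $\mu$ to $a$. Otherwise it is {\em forbidden}, which happens with probability $\rho=2^{-S}$.

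A {\em play} consists of initial histories and of actions $a_i(t)$, $t\ge0$, such that $(\mu_i(t),a_i(t))$ is always allowed to $i$. Its {\em loss} is the lower limit of the time average of the fraction of losers, and $\ell_*$ is the infimum of the loss over all plays. Every run of the LMG is a play, at any temperature and with partial or complete information. A lower bound on $\ell_*$ therefore applies to all these dynamics, and also to a planner who knows every strategy. A play is {\em perfect} if nobody ever loses. It is {\em frozen} if each player follows a single strategy in all but a vanishing fraction of the rounds.

Let $\Omega_R$ be the set of action patterns on a cube of side $R$ in which every site has, inside the cube, at most $d-1$ neighbours with the same action. Put
\be
h_d=\lim_{R\to\infty}R^{-d}\log|\Omega_R|,\qquad \delta_S=-\log(1-2^{-S}).
\ee
By subadditivity the limit exists and equals the infimum. Logarithms are natural.

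\begin{thm}\label{main}
For $d\ge1$ and $S\ge2$ there are $c>0$, $L_0$ and $M_0$, depending only on $d$ and $S$, such that the following holds for even $L\ge L_0$.

(a) If $h_d<\delta_S$, then for every $M\ge1$ we have $\ell_*\ge c$ with probability at least $1-e^{-cN}$.

(b) If $h_d>\delta_S$ and $M\ge M_0$, then a perfect play exists with probability at least $1-N\exp(-e^{cM})$.

(c) Whatever the sign of $h_d-\delta_S$, for every $M\ge1$ all frozen plays have loss at least $c$, with probability at least $1-e^{-cN}$.
\end{thm}

The point of (a) and (c) is that $c$ does not depend on $M$. In (b), a memory $M\ge C\log\log N$ suffices, and this order is the smallest possible. Indeed, with probability $2^{-(2d+1)S2^M}$ all strategies in $\Lambda_i$ are identically $+1$, and then $i$ always loses. For $M\le\log_2\log N-C'$ such a region exists with high probability.

\begin{thm}\label{entropy}
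We have $h_1=h_2=0$, and
\be
\tfrac18\log\tfrac{1+\sqrt5}{2}\le h_3\le\tfrac25\log2,\qquad
\tfrac1{24}\log2\le h_d\le\tfrac12\log2\quad(d\ge3).
\ee
\end{thm}

Thus $0.060<h_3<0.278$ and $h_d>0.028$ for $d\ge3$, while $\delta_2>0.287$, $\delta_5<0.032$ and $\delta_6<0.016$. Case (a) occurs for $d\le2$ and every $S$, and for $d=3$, $S=2$. Case (b) occurs for $d=3$, $S\ge5$, and for $d\ge4$, $S\ge6$.

The constant that our proof gives in (a) comes from rare cubes and is extremely small. On the square lattice, the main setting of \cite{lmg}, we can find the optimal loss to within a factor of order $S$.

\begin{thm}\label{plane}
Let $d=2$. There are absolute constants $c,C>0$ such that, for every $S\ge2$, every $M\ge M_0(S)$ and every even $L\ge L_0(S)$,
\be
c\,\frac{4^{-S}}{S^2}\;\le\;\ell_*\;\le\;C\,\frac{4^{-S}}{S}
\ee
except with small probability. For some $c_S>0$, the lower bound fails with probability at most $e^{-c_SN}$, and the upper bound with probability at most $e^{-c_SN}+N\exp(-e^{c_SM})$.
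\end{thm}

We know of no earlier bound on the loss in the LMG that is uniform in the memory. The closest mathematical result is due to McGoff~\cite{mcgoff}; see also \cite{mp}. He keeps each long word of a shift of finite type of entropy $h$ independently with probability $p$, and shows that the probability of an empty result tends to zero exactly when $h\ge-\log p$. Our threshold has the same form. In the LMG, however, each player tests only her own projection of the common trajectory, these projections can recur on unrelated time scales, and the number of players is unbounded.

After reversing the actions on one sublattice, the configurations in which everybody wins become the frozen states of the Ising ferromagnet at zero temperature. Spirin, Krapivsky and Redner~\cite{skr} counted these for $d=2$, so $h_2=0$ is known. For $d\ge3$ they built $\exp(cL^{d-1})$ such states out of straight filaments and expected this to be the true order. Theorem~\ref{entropy} shows that it is not. We use their filaments as walls around columns that remain free.

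\proofof{Theorem \ref{entropy}}
For $d=1$ only the two alternating patterns occur. For $d=2$, call a unit square {\em odd} if the product of its four actions is $-1$. Three of these actions are then equal, and the player in the middle of the three loses. A pattern is determined by its first row, its first column and its odd squares, so $|\Omega_R|\le2^{2R-1}$.

For $d\ge3$ put $\sigma_i=(-1)^{i_1+\dots+i_d}a_i$. A player wins when at most $d-1$ neighbours disagree with her in $\sigma$. Write the sites as $(i_1,i_2,y)$ with $y\in\ZZ^{d-2}$, and group them into columns of cross-section $2\times2$, labelled by $(\lfloor i_1/2\rfloor,\lfloor i_2/2\rfloor)$. Set $\sigma=+1$ on the columns with label (odd, even), and $\sigma=-1$ on those with label (even, odd). Their sites have at most $2\le d-1$ disagreeing neighbours.

A site of any other column has two neighbours outside its column, one of each sign. Each of these $(1+o(1))R^2/8$ columns can therefore carry its own function $\sigma(y)$, provided that every $y$ disagrees with at most $d-2$ of its neighbours in $\ZZ^{d-2}$. For $d=3$ these are the sequences without isolated signs, whose number grows by the golden ratio per step. For general $d$, let $\sigma(y)$ be $+,+,*,-,-,*$ according to the sum of the coordinates of $y$ modulo $6$, with an arbitrary sign at each site marked $*$. This proves the lower bounds.

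Now let two patterns $\sigma,\sigma'$ of $\Omega_R$ agree on the boundary of the cube, and let $F=\{i:\sigma_i=+1,\ \sigma'_i=-1\}$. A site of $F$ has at least $d+1$ neighbours with $\sigma=+1$ and at least $d+1$ with $\sigma'=-1$, hence at least two neighbours in $F$. So $F$ is empty or contains a cycle, and likewise with $\sigma$ and $\sigma'$ exchanged. A pattern is thus determined by its values on the boundary and outside any set that induces a forest.

The even sublattice is such a set, which gives $h_d\le\frac12\log2$. For $d=3$, add to it the odd sites on the lines $i_1+2i_2\equiv0\pmod5$. These lines are at distance at least $3$ from each other. Each component of the induced graph is therefore a single site or a line with pendant sites. The set has density $3/5$, so $h_3\le\frac25\log2$.
\done

We turn to the lower bounds on the loss. Each new word used by a player is allowed only with probability $e^{-\delta_S}$, which suggests a first moment argument. The difficulty is that a word used before costs nothing, and a planner may let the players take turns in repeating old words. The next lemma shows that such repetitions do not help, except for words of bounded period.

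By the {\em period} of a word we mean its least period. We use the theorem of Fine and Wilf~\cite{fw}: a string of length at least $g+g'$ that is both $g$-periodic and $g'$-periodic is $\gcd(g,g')$-periodic.

Fix $S\ge1$, a set $B$ of $b$ players, and a strictly positive probability $\nu$ on $\{\pm1\}^B$. Give a word $e$ the weight $\phi_i(e)=\alpha$ if it is allowed to $i$, and $\phi_i(e)=-K$ otherwise. Here $\alpha,K>0$ are such that $(1-\rho)e^{\alpha}+\rho e^{-K}\le e^{-\gamma}$ for some $\gamma>0$. Two words with the same history cannot both be forbidden, so their weights are negatively correlated. Different histories and different players are independent. For any $m$ distinct pairs $(i,e)$ we therefore have
\be
\EE\exp\sum\phi_i(e)\le e^{-\gamma m}.\label{moment}
\ee
Fix also an integer $\kappa\ge1$, a number $\eta\in(0,1/8]$, and an integer $G$ with
\be
b\sum_{g\ge G}e^{-\gamma g}\le\eta.\label{G}
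\ee
Let $E$ be the event that all words of period less than $G$ are forbidden to all players of $B$. There are fewer than $2^G$ such words, and for $M\ge2G$ their histories are distinct by Fine and Wilf. Hence $\PP(E)\ge\rho^{b2^G}$.

Put $n=\kappa M$. For an array of signs $w$ on $B\times[-M,n)$, write $e_i(t)=(w_i(t-M),\dots,w_i(t))$. For $X\subset B\times[0,n)$ and $W\subset B\times[-M,n)$ define
\be
\Phi(X)=\sum_{(i,t)\in X}\phi_i(e_i(t)),\qquad
I(W)=-\sum_t\log\nu\big(w_i(t):(i,t)\in W\big),
\ee
where $\nu$ also denotes its marginals. The information $I(W)$ is nonnegative and increases with $W$. Let $\overline X=\{(i,s):t-M\le s\le t\mbox{ for some }(i,t)\in X\}$ be the set of positions covered by the words of $X$.

\begin{lem}\label{key}
Let $X_G$ be the set of $(i,t)\in B\times[0,n)$ such that $e_i(t)$ has period at least $G$. As $M\to\infty$, with probability at least $1-2\eta-o(1)$, every array $w$ satisfies
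\be
\Phi(X_G)\le I\big(B\times[-M,n)\big)+o(M),\label{keyineq}
\ee
where $o(M)$ depends neither on $w$ nor on the strategies. The same holds conditionally on $E$.
\end{lem}

\proofof{Lemma \ref{key}}
All implied constants depend only on the quantities fixed above.

{\em Separating the periods.} Call a word {\em cyclic} if its period $g$ is at most $M/4$. Its periodic extension then contains a cycle of $g$ distinct words, all of period $g$. Cut $[0,n)$ into $O(1)$ segments of length at most $M/2$. Two words of one player in one segment overlap in more than $M/2$ letters. If both are cyclic, then by Fine and Wilf they and all the words between them lie on one cycle.

So $B\times[0,n)$ splits into at most $J=O(1)$ {\em pieces} of the form $\{i\}\times$interval, each inside a segment, such that a piece either runs around one cycle or contains no cyclic word. Let $\lambda=\lceil\log M\rceil$. For large $M$ we have $G\le\lambda$ and $\lambda^{J+2}\le M/4$. By the pigeonhole principle there is $g_*\in\{\lambda,\lambda^2,\dots,\lambda^{J+1}\}$ such that no word $e_i(t)$ has its period in $(g_*,\lambda g_*]$. Thus $X_G=P\cup Q_0$, where the periods lie in $[G,g_*]$ on $P$ and exceed $\lambda g_*$ on $Q_0$. Both sets are unions of pieces.

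{\em The short periods.} Take distinct players $i_1,\dots,i_k$ of $B$, and sign sequences $x_1,\dots,x_k$ on $\ZZ$ with least periods $G\le g_1\le\dots\le g_k\le M/4$. Let $\varphi_j(s)$ be the weight, for $i_j$, of the word of $x_j$ that ends at $s$. Using the coordinates $i_1,\dots,i_j$ of $\nu$, let
\[
\iota_j(s)=-\log\nu\big(x_j(s)\mid x_1(s),\dots,x_{j-1}(s)\big).
\]
For fixed players and periods, the numbers $\exp(-\sum_j\sum_{s=0}^{g_j-1}\iota_j(s))$ add up to at most one: sum first over $x_k$, then over $x_{k-1}$, and so on. We claim that with probability at least $1-2\eta$ all choices satisfy
\be
\sum_{j=1}^k\sum_{s=0}^{g_j-1}\big(\varphi_j(s)-\iota_j(s)\big)\le0.\label{cycles}
\ee
Indeed, by (\ref{moment}) and (\ref{G}), the exponential of the left side, summed over all choices, has expectation at most $\sum_{k\ge1}\eta^k\le2\eta$. By Fine and Wilf, this event and $E$ involve different histories, so they are independent.

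Assume (\ref{cycles}) and fix $t$. List the players with $(i,t)\in P$ by increasing period, and let $x_j$ be the periodic extension of $e_{i_j}(t)$. Put $Y_j=\sum_{s=t-M}^t(\varphi_j(s)-\iota_j(s))$. Apply (\ref{cycles}) to the first $k$ sequences, with the origin of time moved to each of $t-M,\dots,t$, and add the results. Since the summands are bounded,
\[
\sum_{j\le k}g_jY_j\le O(g_k^2).
\]
Multiply by $1/g_k-1/g_{k+1}\ge0$, omitting the second term for the last $k$, and sum over $k$. This gives $\sum_jY_j\le O(g_*)$.

Let $\bar\phi_i(t)$ be the mean of $\phi_i$ over the cycle of $e_i(t)$. By the chain rule for $\nu$ and the monotonicity of $I$, we have shown that
\[
(M+1)\sum_{i:(i,t)\in P}\bar\phi_i(t)\le I\big(\overline P\cap(B\times[t-M,t])\big)+O(g_*).
\]
Sum over $t\in[0,n)$ and divide by $M+1$, noting that each round is counted at most $M+1$ times on the right. Replacing $\bar\phi_i(t)$ by $\phi_i(e_i(t))$ costs $O(g_*)$ per piece. Hence
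\be
\Phi(P)\le I(\overline P)+O(g_*).\label{short}
\ee

{\em The long periods.} We remove first occurrences layer by layer. Given $Q_k$, mark $(i,t)\in Q_k$ if $e_i(t)=e_i(t')$ for some $(i,t')\in Q_k$ with $t'<t$. Let $Q_{k+1}$ consist, in each piece, of the smallest interval containing the marked points. Then $Q_{k+1}\subset Q_k$, and the pairs $(i,e_i(t))$ with $(i,t)\in Q_k\setminus Q_{k+1}$ are distinct. A word cannot recur sooner than its period. So the earliest time of each player advances by more than $\lambda g_*$ at each step, and $Q_k$ is empty for $k\ge n/(\lambda g_*)$.

Put $W_k=\overline{P\cup Q_k}$. We claim that with probability $1-o(1)$, for all $w$ and $k$,
\be
\Phi(Q_k\setminus Q_{k+1})\le I(W_k)-I(W_{k+1})+O(g_*).\label{layer}
\ee
As in \cite{mp}, we describe the repeated part by a few copies. Let a {\em scheme} record
\begin{itemize}
\item the number $g_*$ and the intervals that form $P$, $Q_k$ and $Q_{k+1}$;
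\item the letters on $\overline P$;
\item for each endpoint of an interval of $Q_{k+1}$, an earlier point of $Q_k$ with the same player and the same word.
\end{itemize}
The letters on $\overline P$ are given by $O(1)$ strings of length at most $g_*$, and $g_*\ge\log M$. For a given $g_*$ there are thus $e^{O(g_*)}$ schemes.

An interval of $Q_{k+1}$ has length at most $M/2$, so the words at its two endpoints cover all its letters. In a given scheme, therefore, every letter of $W_{k+1}$ is either prescribed or a copy of a specified letter of $W_k$ from an earlier round. Generate a random array on $W_k$ round by round. First fill in the letters of $W_{k+1}$, using one fixed rule for each. Then draw the other letters from $\nu$ conditioned on these. An array that agrees with the scheme is produced with probability $\exp(I(W_{k+1})-I(W_k))$, so these numbers add up to at most one.

By (\ref{moment}), the sum of $\exp[\Phi(Q_k\setminus Q_{k+1})-I(W_k)+I(W_{k+1})]$ over the arrays on $W_k$ that can arise with a given scheme has expectation at most one. Markov's inequality and a union bound over the schemes give (\ref{layer}), with failure probability at most $e^{-g_*}\le1/M$ for each of the $J+1$ values of $g_*$. Since $\PP(E)$ is bounded below, the failure probability is $o(1)$ given $E$ as well.

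Summing (\ref{layer}) over the layers gives $\Phi(Q_0)\le I(W_0)-I(\overline P)+O(n/\lambda+g_*)$. Adding (\ref{short}) proves (\ref{keyineq}).
\done

\proofof{Theorem \ref{main}(a) and (c)}
Choose $\alpha\in(h_d,\delta_S)$, and then $K$ so large that $(1-\rho)e^\alpha+\rho e^{-K}<1$. Let $B$ be a cube of side $R\ge3$ with $\log(2|\Omega_R|)\le\alpha b-3$. Let $\nu$ be the average of the uniform laws on $\Omega_R$ and on $\{\pm1\}^B$. Then $-\log\nu$ is at most $\alpha b-3$ on $\Omega_R$ and at most $b+1$ everywhere. Take $\eta=1/8$ and $\kappa=b+1$. Call $B$ {\em obstructed} if $E$ and (\ref{keyineq}) hold. For large $M$ this has probability at least $\frac12\rho^{b2^G}$.

Consider $n$ consecutive rounds of any play, and let $m$ be the number of them in which somebody in an obstructed cube $B$ loses. In every other round $w(t)=a(t)\in\Omega_R$ on $B$. All $b$ words $e_i(t)$ are then allowed, and so by $E$ they have period at least $G$. Inequality (\ref{keyineq}) gives
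\[
\alpha b(n-m)-Kbm\le(\alpha b-3)(n-m)+(b+1)(m+M)+o(M).
\]
Since $(b+1)M=n$, we get $m\ge n/(Kb+b+4)$ for all $M$ beyond some $M_1$.

For $M\le M_1$, call $B$ obstructed if all its strategies are identically $+1$, so that its interior players always lose. In both ranges, disjoint cubes are obstructed independently, with a probability bounded below uniformly in $M$. Chernoff's bound proves (a).

For (c), recall that $h_d<\log2=\delta_1$. Make the same choices with $\rho=1/2$, but take $\eta=S^{-b}/8$. Condition on the event $E$ for the full sets of $S$ strategies, and apply Lemma~\ref{key} to each of the $S^b$ ways of selecting one strategy per player. For large $M$ all these inequalities hold with conditional probability at least $1/2$. Now count in $m$ also the rounds in which a player of $B$ leaves her selected strategy. In a frozen play these rounds have density zero, so the same argument applies.
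\done

In the plane the rare event $E$ can be avoided, because typical strategies already prevent a fraction of order $\rho$ of the players from using short periods when the loss is small.

\proofof{the lower bound in Theorem \ref{plane}}
Adding strategies cannot increase $\ell_*$, so we may assume that $S$ is large. Below, $C$ denotes absolute constants. Take $\alpha=\gamma=\rho/4$ and $K=1$, which is admissible because $(1-\rho)e^{\rho/4}+\rho/e\le1-\rho/4$. Let $B$ be a square of side $R=\rho^{-3}$, and take $\kappa=R$ and $\eta=1/16$. Then (\ref{G}) holds with some $G\le CS/\rho$.

Let $B^+$ be the concentric square of side $R+2$. Generate actions on $B^+$ by taking its first row and column uniformly at random, and making each unit square odd independently with probability $(R+1)^{-2}$. These actions determine the winning choices on $B$. Let $\nu$ be the average of their law and the uniform law. A round with $k$ losers in $B^+$ has at most $4k$ odd squares there, so $-\log\nu(w(t))\le C(R+Sk)$. Also $-\log\nu\le b+1$ everywhere.

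Consider $n$ consecutive rounds of a play. Let $\ell bn$ be the number of losses in $B^+$, let $|X_G|=xbn$, and let $I(B\times[-M,n))=Hbn$. The bounds on $\nu$ and Lemma~\ref{key} give
\be
H\le C(\rho^3+S\ell),\qquad \tfrac14\rho x-2\ell\le H+o(1),\label{first}
\ee
because the word of a winner is allowed.

We need one more inequality. For an array $y$ on $B$ over $2G$ rounds, let $\hat e_i(y)$ be the word of period less than $G$ that ends with $y_i$. By Fine and Wilf there is at most one; if there is none, use a fixed word. By (\ref{moment}), the sum over $y$ of $\exp(\sum_i\phi_i(\hat e_i(y))-I(y))$ has expectation at most one, where $I(y)$ is the information of the whole array. With probability at least $7/8$, every $y$ therefore satisfies $\sum_i\phi_i(\hat e_i(y))\le I(y)+3$.

Apply this to the winning choices in the rounds $t-2G+1,\dots,t$, and average over $t\in[0,n)$. If $i$ wins at time $t$ and $(i,t)\notin X_G$, then $\hat e_i=e_i(t)$ is allowed. Hence
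\be
\tfrac14\rho-2(x+\ell)\le2GH+3/b.\label{second}
\ee
Eliminating $x$ and $H$ from (\ref{first}) and (\ref{second}) gives $\rho^2\le CS(\rho^3+S\ell)$ for large $M$. For large $S$ this means $\ell\ge c\rho^2/S^2$.

The two events we used depend only on the strategies in $B$, and for large $M$ they hold together with probability at least $1/2$. Pack the torus with disjoint copies of $B^+$ and apply Chernoff's bound.
\done

We now construct efficient plays. A {\em plan} is a sequence of action configurations, indexed by $t\in\ZZ$, that repeats every $g\le M$ rounds. It determines winning choices and histories, and we write $u_i=(w_i(1),\dots,w_i(g))$. It is {\em feasible} for $i$ if all the words $(\mu_i(t),a_i(t))$ are allowed to her. A plan that is feasible for everybody is a play.

We draw a plan at random and write $\langle\cdot\rangle$ for the average over plans. The symbols $\PP$ and $\EE$ still refer to the strategies. The next lemma is a relative of the mutual covering lemma of information theory~\cite{egvdm}. High moments and a polymer expansion allow the number of players to be doubly exponential in $g$.

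\begin{lem}\label{cover}
Fix $d$, $r$ and $\theta>\delta>0$. Let $D$ be a set of players, and suppose that a random plan has the following properties.

(i) The restrictions of $(a,w)$ to two sets at distance more than $r$ are independent.

(ii) For every $U\subset D$, the probability that $(u_i)_{i\in U}$ takes any given value is at most $e^{-\theta g|U|}$.

(iii) Each possible plan is feasible for each $i\in D$ with $\PP$-probability at least $e^{-\delta g}$.

Then for $g\ge g_0$, with probability at least $1-N\exp(-e^{cg})$, some possible plan is feasible for all of $D$. The constants $g_0$ and $c>0$ depend only on $d,r,\theta,\delta$.
\end{lem}

\proofof{Lemma \ref{cover}}
For a given plan, let $p_i$ be the probability in (iii), and put $f_i=p_i^{-1}{\bf 1}[\mbox{feasible for }i]-1$. Then $\EE f_i=0$, $\EE|f_i|\le2$ and $|f_i|\le e^{\delta g}$. For $V\subset D$ define
\be
Z(V)=\Big\langle\prod_{i\in V}(1+f_i)\Big\rangle=\sum_{U\subset V}z(U),\qquad
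z(U)=\Big\langle\prod_{i\in U}f_i\Big\rangle .
\ee
It suffices to show that $Z(D)>0$. Join two players if their distance is at most $r$, and let $\Delta$ bound the size of a ball of radius $r$. By (i), $z$ factorizes over connected components. At most $(e\Delta)^k$ connected sets of size $k$ contain a given player.

For even $q$, write $z(U)^q$ as an average over $q$ independent plans, and take $\EE$ first. It factorizes over the players. For a player $i$, group together the plans whose strings $u_i$ are cyclic rotations of each other. Since $g\le M$, different groups use different histories and are independent. A group of one plan contributes zero. A group of $m\ge2$ plans contributes at most $(2e^{\delta g})^{m-1}$ in absolute value.

Call a plan a {\em repeat} for $i$ if an earlier plan lies in its group. A nonzero term needs $m_i\ge q/2$ repeats for every $i\in U$. The repeats, the earlier plans and the rotations can be specified in at most $\prod_i(q^2g)^{m_i}$ ways. By (ii), applied to the plans in order, each specification has probability at most $\prod_ie^{-\theta gm_i}$. Thus
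\be
\EE\,z(U)^q\le\Big(\sum_{m\ge q/2}\zeta^m\Big)^{|U|},\qquad \zeta=2q^2g\,e^{-(\theta-\delta)g}.
\ee
Take $q=2\lceil e^{(\theta-\delta)g/3}\rceil$, so that $\zeta\to0$, and let $\varepsilon=1/(3e\Delta2^\Delta)$. For large $g$, Markov's inequality gives $\PP(|z(U)|>\varepsilon^{|U|})\le e^{-q|U|}$. With probability at least $1-Ne^{-q/2}$, then, $|z(U)|\le\varepsilon^{|U|}$ for every connected $U$.

On this event we use Dobrushin's induction (see \cite{ss}) to show that $Z(V)\ge\frac12Z(V\setminus i)>0$ for all $i\in V\subset D$. We have $Z(\emptyset)=1$. If $U^+$ denotes $U$ together with all players joined to it, then
\[
Z(V)=Z(V\setminus i)+\sum_{i\in U\subset V,\ U\ {\rm connected}}z(U)\,Z(V\setminus U^+).
\]
By induction, $0<Z(V\setminus U^+)\le2^{\Delta|U|}Z(V\setminus i)$. The absolute value of the sum is therefore at most $Z(V\setminus i)\sum_{k\ge1}3^{-k}=\frac12Z(V\setminus i)$.
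\done

\proofof{Theorem \ref{main}(b)}
We need a random plan without losers that shares the entropy evenly among the players. Choose $\delta_S<\theta<\theta'<h_d$, and regard the elements of $\Omega_R$ as patterns of the signs $\sigma$. The boundary of the cube has at most $2dR^{d-1}$ sites. So for large $R$ there is a set $\Omega'\subset\Omega_R$ of patterns that agree on the boundary, with $\log|\Omega'|\ge\theta'(R+1)^d$.

For large $L$, cut each axis of the torus into an even number of intervals of length $R$ or $R+1$. Map these onto $\{1,\dots,R\}$, alternately increasing and decreasing, and repeat the last value in the longer intervals. This divides the torus into cells, each mapped onto the cube. Fill every cell with the pull-back of its own pattern from $\Omega'$. Two neighbours with the same image lie over a boundary site and so agree; this includes neighbours in different cells. The other neighbours of a player correspond to distinct neighbours in the cube. Hence everybody wins.

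Order the sites $x$ of the cube. Let $H_x\ge0$ be the conditional entropy of $\sigma_x$ given its predecessors, under the uniform law on $\Omega'$. Then $\sum_xH_x=\log|\Omega'|$, and $H_x=0$ on the boundary. Fix $\epsilon\in(0,1)$ and draw $k$ independent uniform patterns. Call them {\em typical} if, for each $x$, the conditional probability of the $k$ signs at $x$ given their predecessors is at most $e^{-(1-\epsilon)kH_x}$. By the law of large numbers this has probability at least $1/2$ for large $k$. Revealing the sites in order shows that the patterns are typical and have prescribed signs on a set $X$ with probability at most $\prod_{x\in X}e^{-(1-\epsilon)kH_x}$.

In a {\em block} of $k$ rounds, fill the cells independently with $k$ patterns conditioned to be typical. Write $x(i)$ for the image of player $i$. Two players of one cell can share an image only where $H_x=0$. A set $U$ of players therefore shows prescribed actions throughout the block with probability at most
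\[
\prod_{i\in U}2e^{-(1-\epsilon)kH_{x(i)}}.
\]

A {\em sweep} consists of independent blocks, one for each translation of the cells by a vector in $[0,m(R+1))^d$. During a sweep every player lies over every site of the cube in at least $(m-1)^d$ blocks. Independent sweeps thus satisfy (ii) with exponent
\[
(1-\epsilon)(1-1/m)^d\,\theta'-(\log2)/k,
\]
which exceeds $\theta$ if $\epsilon$ is small and $m$ and $k$ are large.

Let $g$ be the largest multiple of the length of a sweep that is at most $M$, so that $g\ge M/2$ for large $M$. Fill $g$ rounds with independent sweeps and repeat them periodically. Since $w=a$, property (i) holds with $r=d(R+1)$. A player needs at most $g$ words, and each is determined by its history, so (iii) holds with $\delta=\delta_S$. Apply Lemma~\ref{cover} with $D$ the whole torus.
\done

In the plane, entropy has to be paid for with losses. It is enough to supply it to the few players who do not fit into the checkerboard.

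\proofof{the upper bound in Theorem \ref{plane}}
By enlarging $C$ we may assume that $S$ is large. Let $\chi_i=(-1)^{i_1+i_2}$. Let $D$ be the set of players to whom only one action is allowed at the constant history $(\chi_i,\dots,\chi_i)$. Players belong to $D$ independently with probability $2\rho$, so $|D|\le4\rho N$ with probability at least $1-e^{-c_SN}$. Condition on the entries at these histories.

Colour the torus greedily with $41$ colours so that sites of equal colour are at distance at least $5$. Assign the rounds to the colours cyclically. Put $m=\lfloor S2^S/400\rfloor$, and let $g$ be the largest multiple of $41m$ that is at most $M$. In each stretch of $41m$ rounds, every $i\in D$ selects one of the $m$ rounds of her colour, uniformly and independently. In that round her left and right neighbours reverse their checkerboard actions. All other actions are given by $\chi$, and the $g$ rounds are repeated periodically.

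No region contains reversed actions due to two different selections in the same round. A selection by $i$ therefore changes $w_i$ and no other winning choice, and it creates exactly three losers. A player outside $D$ keeps her constant history, at which both actions are allowed to her.

For $i\in D$, the string $u_i$ records exactly her own selections. Thus (i) holds with $r=2$, and (ii) holds with $\theta=(\log m)/(41m)$, which exceeds $4\rho$ for large $S$. Her histories are not constant, so the conditioning does not affect them. There are at most $g$ of them, and at each one both actions are allowed with probability $1-2\rho\ge e^{-3\rho}$. So (iii) holds with $\delta=3\rho$. Lemma~\ref{cover} gives a play with loss $3|D|/(41mN)\le C4^{-S}/S$.
\done

Anticorrelated and random strategies thus differ in a way that no learning rule can undo in low dimension. The former allow every word, and the checkerboard is a perfect play. The latter demand an entropy $\delta_S$ per player and per round, which the winning configurations of the line and of the plane do not have. On the cubic lattice this entropy is available for five strategies but not for two. Even where it is available, Theorem~\ref{main}(c) shows that full efficiency cannot be reached by freezing: a positive fraction of losers remains unless players keep switching strategies. Coordination in both space and time, which was envisaged in \cite{lmg} for games mixing local and global information, is here already required by the purely local game.

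Several questions remain open. Our constructions choose the initial histories and use knowledge of all the strategies, and we do not claim that reinforcement learning finds these plays. Nor do our bounds exclude a partially ordered phase of the learning dynamics in three dimensions. The borderline $h_d=\delta_S$ is not covered by Theorem~\ref{main}. Apart from it, the cases $S=3,4$ for $d=3$ and $S\le5$ for $d\ge4$ are reduced to estimating a single constant, the entropy of the frozen states of the Ising ferromagnet.

\end{document}
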